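# Greedy Regression Trees and their Typical Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

CART, the standard algorithm for fitting regression trees, chooses each split by examining one covariate at a time. Globally optimized trees are known to achieve minimax rates, but rates for CART in several dimensions have required structural assumptions, such as additivity or sufficient impurity decrease. We first bound the risk of CART by a population quantity: the variance that a cell can hide from all of its splits. We then prove that this quantity is small for *almost every* regression function, in the sense of prevalence. Consequently, for $0<s\le1$, unmodified CART attains the minimax rate $n^{-2s/(2s+d)}$, up to logarithms, at almost every $s$-Hölder function. The covariates may be dependent, and the tuning does not involve $s$. For $s>1$, the risk is almost always $n^{-2/(d+2)}$, again up to logarithms. The exceptional set cannot be removed: CART is polynomially slower at a particular quadratic in three variables.

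## 1 Introduction

Suppose a hospital wants to estimate each patient's chance of readmission from a few measurements. A common choice is CART (Breiman et al., 1984), which divides the patients at the single most informative threshold, repeats within each part, and prunes the result. A threshold on one covariate detects only that covariate's marginal effect. Two drugs may interact strongly while neither has a marginal effect, and CART may then spend its data on less important variables. How much accuracy does this greediness cost?

Optimal or nearly optimal rates are known for trees built in other ways. These include globally optimized trees (Donoho, 1997; Chatterjee and Goswami, 2021), Mondrian trees (Mourtada et al., 2020), and Bayesian trees (Ročková and van der Pas, 2020). For CART, pruning is known to select a nearly optimal subtree (Gey and Nédélec, 2005). The difficulty is to show that the greedy tree has a good subtree at all.

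Existing work does so by restricting the regression function. For additive models, Scornet et al. (2015) prove consistency and Klusowski and Tian (2024) obtain a logarithmic rate. Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates under *sufficient impurity decrease*, with an exponent that deteriorates with the constant in that condition. Elie-Dit-Cosaque and Maume-Deschamps (2022) prove consistency when covariates are independent and no cell hides its signal completely, and they suggest that such functions are dense. Most recently, Xu et al. (2026) prove pointwise adaptive rates, which in several dimensions require further conditions on the regression function. These results leave open whether smoothness alone gives CART the minimax rate of Stone (1982).

We show that, up to logarithms, it does for almost every function, though not for every function. The idea comes from algorithmic fairness. Nilforoshan et al. (2022) observe that threshold policies have too few degrees of freedom to meet the balance conditions imposed by causal fairness. They construct perturbations that break the balance, and use prevalence to reach a conclusion about almost every distribution. A cell of a tree is also described by a few thresholds, and it hides its signal only if all of its marginal effects are flat. We develop a quantitative version of their argument that applies at all scales.

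Section 2 describes the algorithm. In Section 3, we bound its risk in terms of hidden variance. In Section 4, we show that hidden variance can slow CART down, but almost never does so by more than logarithmic factors.

## 2 Greedy Approaches to Regression

### 2.1 Problem Setup

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$, $d\ge2$, and $|Y|\le b$ for some constant $b$. Let $f(x)=\mathbb E[Y\mid X=x]$, and let $\mu$ be the law of $X$. The *risk* of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$, with the norm of $L^2(\mu)$. In our running example, $Y$ indicates readmission, and $X$ records two drug doses and age.

For $s>0$, let $\mathcal H^s$ be the Banach space of functions on $[0,1]^d$ whose derivatives of order $k=\lceil s\rceil-1$ are $(s-k)$-Hölder. Set
$$\sigma=\min(s,1).$$
We assume that $f\in\mathcal H^s$ and that $\mu$ has a strictly positive density $p\in\mathcal H^s$. The constant $K$, and the constants implied by $\lesssim$, may depend on $d,s,b,p,f$, but not on $n$.

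### 2.2 Choosing Splits

A *box* $C\subseteq[0,1]^d$ is a product of intervals with positive lengths $\ell_1,\dots,\ell_d$. Write $f_C$ and $V(C)$ for the mean and variance of $f(X)$ given $X\in C$. A *cut* $H=\{x_j\le t\}$ divides $C$ into boxes $C'$ and $C''$. Its *gain*, and the best normalized gain on $C$, are
$$\Delta(C,H)=\frac{\mu(C')\mu(C'')}{\mu(C)}(f_{C'}-f_{C''})^2,\qquad G(C)=\sup_H\frac{\Delta(C,H)}{\mu(C)}.$$
The empirical gain $\hat\Delta$ uses sample frequencies and sample means of $Y$, and is zero if a child contains no observations. It equals the decrease in mean squared training error.

CART starts from $[0,1]^d$ and recursively makes a cut maximizing $\hat\Delta$, until no cell can be divided. Thresholds lie strictly between consecutive observed values in the cell, and ties are broken arbitrarily. The main condition used in past analyses of this procedure is the following.

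**Definition 1** (Chi et al., 2022). *Sufficient impurity decrease* (SID) holds when there is $\lambda>0$ such that $G(C)\ge\lambda V(C)$ for every box $C$.

### 2.3 Limiting the Size of the Tree

Subtrees always contain the root, and we identify a subtree $T$ with its set of leaves. Each leaf predicts its sample mean. Throughout, we set
$$\alpha=(\log n)^2/n.$$

**Definition 2.** The *stopped tree* ends each branch at the first cell whose best empirical gain is at most $\alpha$. The *pruned tree* is a subtree of the full tree that minimizes the mean squared training error plus $\alpha|T|$.

All of our results hold for both rules. We write $\hat T$ for either tree and $\hat f$ for its predictor.

## 3 Bounding the Risk of Greedy Trees

SID forbids any box from having large variance and small gain. We allow such boxes, provided that they cover little of the covariate space.

**Definition 3.** The *hidden variance* at the point $x$ and level $r$ is
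$$B_f(x,r)=\sup\{V(C):x\in\operatorname{int}C,\ G(C)<r^2\},$$
where the supremum of the empty set is zero. We call $f$ *visible* if there is $K$ such that
$$\int B_f(x,r)\,dx\le Kr^2\big(\log_2(1/r)\big)^{d+14}\qquad\text{for all }0<r\le\tfrac12.$$

**Proposition 1.** *If $f\in\mathcal H^s$ is visible, then*
$$\mathbb E\|\hat f-f\|^2\lesssim n^{-2\sigma/(2\sigma+d)}(\log n)^{d+15}.\tag{1}$$

The proof is in Appendix A. We follow each branch until $G(C)<r^2$. Before that point, a nearly optimal cut cannot produce a side much shorter than $r^{1/\sigma}$, so the resulting subtree has $O(r^{-d/\sigma})$ leaves. Visibility bounds its squared bias by roughly $r^2$, and balancing the two quantities gives (1).

## 4 The Typical Behavior of Greedy Trees

### 4.1 An Illustrative Example

In our hospital example, let $X$ be uniform on $[0,1]^3$, put $u_j=x_j-\frac12$, and suppose the chance of readmission is
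$$f(x)=\tfrac12+\tfrac12(u_1u_2+u_3).\tag{2}$$
This function is known to violate SID (Chi et al., 2022; Blum et al., 2023). Neither dose has a marginal effect within any age band. CART therefore cuts age into roughly $n^{1/3}$ bands, and must then learn the interaction separately in each one.

**Proposition 2.** *For the function (2), the risk of $\hat f$ is $\gtrsim n^{-1/3}$ for large $n$.*

The minimax rate for Lipschitz functions of three variables is $n^{-2/5}$, so (1) cannot hold for all $f$. One might hope that a small perturbation always restores SID. That is also false.

**Proposition 3.** *If $X$ is uniform, $d\ge4$, and $s>2$, then SID fails on a nonempty open subset of $\mathcal H^s$.*

Both proofs are in Appendix B.

### 4.2 The Risk at Almost Every Function

A Borel subset of a Banach space is *shy* if there is a compactly supported random perturbation, called a *probe*, that avoids the set with probability one from every starting point (Christensen, 1972; Hunt et al., 1992). A property holds for *almost every* element if it holds outside a shy set. In finite dimensions, this agrees with the Lebesgue meaning of the phrase.

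**Theorem 1.** *Let $s>0$, and let $p\in\mathcal H^s$ be a strictly positive density. Then almost every $f\in\mathcal H^s$ is visible. In particular, for almost every $f\in\mathcal H^s$ and every bounded $Y$ with regression function $f$,*
$$\mathbb E\|\hat f-f\|^2\lesssim n^{-2\sigma/(2\sigma+d)}(\log n)^{d+15}.$$

The proof, in Appendix C, has three steps. First, we show that small gain forces every one-dimensional marginal of $(f-f_C)p$ to be nearly zero. Second, we perturb $f$ by an additive function divided by $p$. The division lets us control these marginals separately, even when the covariates are dependent. For smooth $f$, a quartic supplies four constraints per coordinate, while a box has only two endpoints per coordinate with which to meet them. Third, for boxes of each shape, we compare the probability that the constraints can be met with the variance that could then be hidden. The product is $O(r^2)$. For $s<3$, we instead add small random bumps at every scale, which prevent large boxes from having small gain.

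For smooth functions the probe is finite-dimensional, which gives a more concrete statement. For $\theta\in\mathbb R^{4d+1}$, let
$$g_\theta(x)=\theta_0+\sum_{j=1}^d\sum_{k=1}^4\theta_{jk}x_j^k.$$

**Theorem 2.** *If $f_0,p\in\mathcal H^3$, then $f_0+g_\theta/p$ is visible for Lebesgue almost every $\theta$. For these $\theta$, the bound (1) holds with $\sigma=1$.*

In our example, almost any additive quartic, however small, thus restores the rate $n^{-2/5}$ up to logarithms. For uniform covariates, Fubini's theorem also gives (1) for almost every polynomial of any fixed degree at least four. Theorem 2 is related in spirit to smoothed analyses of greedy trees on Boolean inputs, which perturb the covariate distribution (Brutzkus et al., 2020; Blanc et al., 2021).

Finally, we show that the exponent in Theorem 1 is the right one. For $s\le1$, discarding a shy set does not allow any estimator a better exponent. For $s>1$, the rate saturates because trees are piecewise constant.

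**Proposition 4.**

1. *Let $Y\in\{0,1\}$ and $\gamma>2s/(2s+d)$. For any sequence of estimators, the functions $f\in\mathcal H^s$ with $0<f<1$ at which the risk is $O(n^{-\gamma})$ form a shy set.*
2. *If $s>1$, then for almost every $f\in\mathcal H^s$, the risk of $\hat f$ is $\gtrsim n^{-2/(d+2)}(\log n)^{-16}$ for large $n$.*

The proof is in Appendix D. The first part adapts classical individual lower bounds (Györfi et al., 2002, Chapter 3). Fraysse (2013) earlier used prevalence to show that the typical rates of some classical estimators equal their minimax rates.

## 5 Discussion

Greedy splitting can cost a polynomial factor in risk, even for a very simple function. At almost every function of a given smoothness, it costs at most logarithms. This includes almost every member of an open set on which SID fails.

Our results have limits. The dimension is fixed, and we have not optimized the logarithms. The constant in (1) depends on $f$, and the asymptotic rate may emerge slowly near an example such as (2). Prevalence also does not certify any particular function, so our theorems complement the checkable conditions of earlier work. We do not address pointwise risk, or forests that restrict each split to a random subset of the covariates.

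## A Proof of Proposition 1

We begin with two standard estimates (cf. Gey and Nédélec, 2005; Mazumder and Wang, 2023). Let $\tau=(\log n)/n$, and define
$$e(C,c)=\int_C(f-c)^2\,d\mu,\qquad \hat e(C,c)=\frac1n\sum_{X_i\in C}\big[(Y_i-c)^2-(Y_i-f(X_i))^2\big].$$

**Lemma A.1.** *With probability at least $1-n^{-2}$, for all boxes $C$, cuts $H$, and $|c|\le b$,*
$$\big|\hat\Delta(C,H)^{1/2}-\Delta(C,H)^{1/2}\big|\le K\sqrt\tau,\tag{3}$$
$$|\hat e(C,c)-e(C,c)|\le\tfrac12e(C,c)+K\tau.\tag{4}$$

*Proof.* Let $P$ and $P_n$ be the true and empirical laws of $(X,Y)$. Let $\phi_c(x,y)$ be any of $1$, $y-c$, and $(y-c)^2-(y-f(x))^2$. By Bernstein's inequality and a union bound, with the stated probability,
$$|(P_n-P)(\phi_c1_C)|\lesssim\sqrt{\tau P(\phi_c^21_C)}+\tau\tag{5}$$
whenever $c$ and the endpoints of $C$ are multiples of $1/n$. In particular, every grid slab of width $1/n$ has true and empirical mass $O(\tau)$. Any box differs from a grid box only within $2d$ such slabs, and $\phi_c$ is bounded and Lipschitz in $c$. Hence (5) extends to all $C$ and $c$.

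For the third choice of $\phi_c$, we have $P(\phi_c1_C)=e(C,c)$ and $P(\phi_c^21_C)\lesssim e(C,c)$. This gives (4).

Let $\mu_n(C)$ be the sample frequency of $C$, and let $\bar Y_C$ be the sample mean, set to zero if $C$ contains no observations. The first two choices of $\phi_c$ give
$$\big|\sqrt{\mu_n(C)}-\sqrt{\mu(C)}\big|\lesssim\sqrt\tau,\qquad \sqrt{\mu(C)}\,|\bar Y_C-f_C|\lesssim\sqrt\tau.$$
For the second bound, take $c=f_C$ when $\mu(C)$ exceeds a large multiple of $\tau$, and use boundedness otherwise. Finally,
$$\Delta(C,H)^{1/2}=\omega\big(\sqrt{\mu(C')},\sqrt{\mu(C'')}\big)\,|f_{C'}-f_{C''}|,\qquad\omega(a,a')=\frac{aa'}{\sqrt{a^2+a'^2}},$$
and likewise for $\hat\Delta$. The function $\omega$ is $1$-Lipschitz in each argument and is at most $\min(a,a')$, so (3) follows. ∎

We work on this event and take $n$ large. Call a cut of $C$ *good* if its gain is at least $\mu(C)G(C)/4$. Since $\tau=o(\alpha)$, (3) has two consequences:

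- **(i)** If $\mu(C)G(C)$ is at least a fixed positive multiple of $\alpha$, then CART's cut of $C$ is good.
- **(ii)** If $\mu(C)G(C)\ge4\alpha$, then that cut has empirical gain greater than $\alpha$.

**Lemma A.2.** *For every subtree $T$ of the stopped tree,*
$$\|\hat f-f\|^2+\alpha|\hat T|\le3\sum_{C\in T}\mu(C)V(C)+3\alpha|T|.$$

*Proof.* The penalized training error of $\hat T$ is at most that of $T$. For the pruned tree this holds by definition. For the stopped tree it holds because each additional cut gains more than $\alpha$. Since sample means minimize training error,
$$\sum_{C\in\hat T}\big(\hat e(C,\bar Y_C)+\alpha\big)\le\sum_{C\in T}\big(\hat e(C,f_C)+\alpha\big).$$
Apply (4) to both sides, using $K\tau\le\alpha/2$. ∎

The next lemma rules out thin children. Klusowski (2019) gives related bounds on the position of an optimal cut.

**Lemma A.3.** *If $G(C)>0$, both children of a good cut have width $\gtrsim G(C)^{1/(2\sigma)}$ in the direction of the cut.*

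*Proof.* Let $j$ be that direction. The function $\eta(t)=\mathbb E[f(X)-f_C\mid X_j=t,X\in C]$ is $\sigma$-Hölder with a constant $K$ independent of $C$. This is because $fp$ and $p$ are $\sigma$-Hölder and $p$ is bounded below.

Consider either child. Let $\ell$ be its width, $q$ its conditional mass in $C$, and $\delta$ its mean of $\eta$. The normalized gain of the cut is $\Gamma=q\delta^2/(1-q)\ge G(C)/4$. Put $A=100\max p/\min p$.

If $A\ell\ge\ell_j$, then $\sqrt\Gamma$ is at most the oscillation of $\eta$, which is at most $K(A\ell)^\sigma$. The claim follows in this case.

Otherwise, move the cut so that the child has width $A\ell$. Its new mass is at least $100q$, so $q\le1/100$. Its new mean is within $K(A\ell)^\sigma$ of $\delta$. If $K(A\ell)^\sigma\le|\delta|/2$, the new normalized gain is at least $25q\delta^2>4\Gamma\ge G(C)$, which is impossible. Therefore $K(A\ell)^\sigma>|\delta|/2\ge\sqrt\Gamma/2$. ∎

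*Proof of Proposition 1.* Set $r=A_0\alpha^{\sigma/(2\sigma+d)}$ and $\rho=c_0r^{1/\sigma}$, where $c_0$ is the constant in Lemma A.3. Choose $A_0$ so that $(\min p)\rho^dr^2\ge4\alpha$. Let $T$ follow the full tree, ending each branch at the first cell with $G(C)<r^2$.

Suppose a cell has all sides at least $\rho$ and has $G(C)\ge r^2$. Then $\mu(C)G(C)\ge4\alpha$. By (i) and (ii), its cut is good and passes the stopping test. By Lemma A.3, its children also have all sides at least $\rho$.

By induction from the root, $T$ is a subtree of the stopped tree, $|T|\le\rho^{-d}$, and every leaf of $T$ has $G(C)<r^2$. Lemma A.2 and visibility now give
$$\|\hat f-f\|^2+\alpha|\hat T|\lesssim\int B_f(x,r)\,dx+\alpha\rho^{-d}\lesssim\alpha^{2\sigma/(2\sigma+d)}(\log n)^{d+14}.\tag{6}$$
The complementary event adds at most $4b^2n^{-2}$ to the risk. Since $4\sigma/(2\sigma+d)\le1$, we obtain (1). ∎

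## B Proofs of Propositions 2 and 3

*Proof of Proposition 2.* For a box with center $z$ in the coordinates $u$, direct calculation gives
$$G(C)=\frac{\max(\ell_1^2z_2^2,\ \ell_2^2z_1^2,\ \ell_3^2)}{64},\qquad V(C)=\frac{\ell_1^2z_2^2+\ell_2^2z_1^2+\ell_3^2}{48}+\frac{\ell_1^2\ell_2^2}{576}.$$
All marginals are linear, so a cut at fraction $q$ of a side has normalized gain at most $4q(1-q)G(C)$. A good cut therefore leaves each child at least $1/16$ of that side.

Work on the event of Lemma A.1. Call a box a *band* if $\ell_1=\ell_2=1$. A band has zero gain in the first two directions. By (i), it is cut in the third direction whenever $\ell_3\ge\alpha^{1/3}$. Thus every cell that is not a band has $\ell_3<\alpha^{1/3}$.

Let $W=\{u_1,u_2\ge1/4\}$. If a box meets $W$, then for each $j\in\{1,2\}$, either $\ell_j\ge1/4$ or $z_j\ge1/8$. Its variance is therefore $\gtrsim h^2$, where $h=\max(\ell_1,\ell_2)$.

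We claim that every leaf $D$ of $\hat T$ that meets $W$ has $h(D)\gtrsim\alpha^{1/6}$. This is immediate if $D$ is the root, or if its parent $C$ has $\ell_1,\ell_2\ge1/4$. Otherwise, suppose by symmetry that $\ell_2(C)<1/4$. Then $z_2\ge1/8$, and the formulas above give $G(C)\gtrsim V(C)$.

Let $k\ge2$ be the number of leaves of $\hat T$ below $C$. Under either rule of Definition 2, merging them raises the training error by at least $(k-1)\alpha$. By (4), the increase is at most $\frac32\mu(C)V(C)+(k+1)K\tau$. Hence $\mu(C)V(C)\ge\alpha/2$ for large $n$.

It follows from (i) that the cut of $C$ is good, so $h(D)\ge h(C)/16$. Since $C$ is not a band, we also have
$$\alpha\lesssim\mu(C)V(C)\lesssim h(C)^2\alpha^{1/3}\big(h(C)^2+\alpha^{2/3}\big).$$
This forces $h(C)\gtrsim\alpha^{1/6}$ and proves the claim. Summing over the leaves that meet $W$ gives $\|\hat f-f\|^2\gtrsim\alpha^{1/3}\ge n^{-1/3}$. ∎

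*Proof of Proposition 3.* Let $f_0=u_1u_2+u_3u_1^2+u_4u_2^2$. Fix $u_j=0$ for $j>4$, and define on $[-\frac14,\frac14]^4$ the map
$$\Phi_f=\big(\partial_2f,\ \partial_1f,\ \tfrac12\partial_1^2f,\ \tfrac12\partial_2^2f\big).$$
We have $\|u-\Phi_{f_0}(u)\|_\infty\le1/8$. For all $f$ near $f_0$ in $\mathcal H^s$, the map $u\mapsto u-\Phi_f(u)$ therefore sends this cube into itself. By Brouwer's theorem, $\Phi_f$ has a zero $u^*$. Also, $\kappa=\partial_1\partial_2f(u^*)\ge1/2$.

On the box centered at $u^*$ with sides $h,h,h^3,\dots,h^3$, Taylor's theorem gives
$$f(u^*+y)=f(u^*)+\kappa y_1y_2+o(h^2).$$
The product term has zero marginals. Thus $G(C)=o(h^4)$ as $h\to0$, while $V(C)\gtrsim h^4$. ∎

## C Prevalence and the Proofs of Theorems 1 and 2

### C.1 Shyness and Measurability

Formally, a Borel set $E\subseteq\mathcal H^s$ is shy if some random $g$ with compactly supported law satisfies $\Pr(f_0+g\in E)=0$ for every $f_0\in\mathcal H^s$. Subsets of such sets are also called shy. A countable union of shy sets is shy, and a shy set has empty interior (Hunt et al., 1992).

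For a fixed box, $\sqrt{G(C)}$ and $\sqrt{V(C)}$ are continuous seminorms of $f$. Hence $B_f(x,r)$ is lower semicontinuous in $(f,x)$, and its integral is lower semicontinuous in $f$ by Fatou's lemma. The visible functions thus form a countable union of closed sets. Similarly, an event of the form "some box in a given family has $G(C)<r^2$" is open.

### C.2 Construction of the Probe

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $a_m=m^{-2}2^{-ms}$. Draw $\theta$ uniformly from $[-1,1]^{4d+1}$, and draw independent uniform signs $\xi_{jmi}$. Set
$$g=\frac1p\Big(g_\theta+1_{s<3}\sum_{j=1}^d\sum_{m\ge1}\sum_{i=0}^{2^m-1}a_m\,\xi_{jmi}\,\psi(2^mx_j-i)\Big).$$
Random series of this kind are a familiar tool in the theory of prevalence (e.g., Fraysse and Jaffard, 2006).

Level $m$ has $\mathcal H^s$ norm $O(m^{-2})$, and multiplication by $1/p$ is bounded on $\mathcal H^s$. So $g$ is a continuous function of $(\theta,\xi)$, and its law has compact support.

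Fix $f_0\in\mathcal H^s$ and put $f=f_0+g$. In this appendix, constants depend only on $d,s,p,f_0$, and are in particular deterministic. Our goal is to show that, uniformly in $x$,
$$\mathbb E\,B_f(x,r)\lesssim r^2L^{d+12}\qquad\text{for }r=2^{-L}\text{ and all large integers }L.\tag{7}$$

Given $x$, we will expand
$$g_\theta(y)=\beta_0+\sum_{j,k}\beta_{jk}(y_j-x_j)^k.$$
The map $\theta\mapsto\beta$ is triangular with unit diagonal and bounded entries. Thus $\beta$ has bounded density and bounded support.

### C.3 Small Gain Implies Balance

Write $\langle\cdot\rangle_C$ for the Lebesgue average over $C$, and let $F_C=(f-f_C)p$. Then $\langle F_C\rangle_C=0$ and $V(C)\lesssim\langle F_C^2\rangle_C$. The functions $F_C$ are uniformly bounded in $\mathcal H^s$.

**Lemma C.1.** *If $G(C)<r^2$ and $\phi$ is continuously differentiable on the $j$th side of $C$, then*
$$|\langle F_C\,\phi(y_j)\rangle_C|\lesssim r\int|\phi'|.$$

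*Proof.* A cut $H$ with conditional mass $q$ has normalized gain $\operatorname{Cov}(f,1_H\mid C)^2/(q(1-q))$. The covariance equals $\langle F_C1_H\rangle_C/\langle p\rangle_C$. Hence $|\langle F_C1_H\rangle_C|\lesssim r$ for every cut. Now write $\phi(y_j)$ as a constant minus $\int\phi'(t)1_{y_j\le t}\,dt$. ∎

### C.4 The Case $s<3$

Let $R=rL^6$, which is less than one for large $L$.

**Lemma C.2.** *Except with probability $O(r^2)$, the longest side $h$ of every box with $G(C)<r^2$ satisfies $h^s\le R$.*

*Proof.* Suppose $G(C)<r^2$ and $h=\ell_j$ satisfies $h^s>R$. Put $N=\lceil(3+2d/\sigma)L\rceil$, and let $m$ be the least integer with $2^{-m}\le h/(N+1)$. The closed $j$th side contains $N$ consecutive dyadic intervals of length $2^{-m}$. Moreover, $m\lesssim L$ and $2^mh\lesssim L$, so
$$a_m\gtrsim L^{-2-s}h^s\ge rL^{4-s}.$$

Let $C_{-j}$ be the product of the other sides. For the index $i$ of each of the $N$ intervals, define
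$$\Lambda_i(C_{-j},c)=2^m\int\psi(2^mt-i)\,\big\langle\big((f-c)p\big)(t,\cdot)\big\rangle_{C_{-j}}\,dt.$$
By Lemma C.1, $|\Lambda_i(C_{-j},f_C)|\lesssim2^mhr\lesssim Lr$.

Rescaling $C_{-j}$ to a fixed cube shows that $\Lambda_i$ is uniformly $\sigma$-Hölder in $c$ and the endpoints of $C_{-j}$. These $2d-1$ parameters range over a bounded set. Replacing them by the nearest point of a fixed $r^{1/\sigma}$-net changes $\Lambda_i$ by $O(r)$. Since $4-s>1$, for large $L$ there is thus a net point at which $|\Lambda_i|<a_m$ for all $N$ indices.

Fix $j$, $m$, the first index, and the net point. Condition on all randomness except the signs $(\xi_{jmi})_i$. The bumps at one level have disjoint supports, so $\Lambda_i$ equals $a_m\xi_{jmi}$ plus a constant. At most one value of this sign gives $|\Lambda_i|<a_m$. All $N$ inequalities therefore hold with probability at most $2^{-N}$.

Since $2^m\lesssim Lr^{-1/s}$, the total number of choices is $O(Lr^{-2d/\sigma})$. A union bound gives probability $O(Lr^3)$. ∎

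*Proof of (7) for $s<3$.* Work on the event of Lemma C.2. Take a box $C\ni x$ with $G(C)<r^2$, and label its sides so that $\ell_1\ge\ell_2\ge\cdots$. Let $Q$ be the Taylor polynomial of $F_C$ at $x$, of degree $\lceil s\rceil-1\le2$. Then $|F_C-Q|\lesssim\ell_1^s\le R$ on $C$.

Rescale $C$ to coordinates $v\in[-1,1]^d$. The cross terms $v_iv_j$ of $Q$ have coefficients $O(\ell_1\ell_2)$, and they are orthogonal to all of the functions $1$, $v_k$, and $v_k^2$. By Lemma C.1, $Q$ has inner product $O(R)$ with each of these functions. Their Gram matrix is fixed and invertible, so the remaining coefficients of $Q$ are $O(R)$. Thus, on $C$,
$$|F_C|\lesssim R+\ell_1\ell_2,\qquad|\partial_jQ|\lesssim(R+\ell_1\ell_2)/\ell_j.$$

If $\ell_1\ell_2\le R$, then $V(C)\lesssim R^2$. Otherwise we must have $s>2$. Since $\ell_1\le R^{1/3}$, we then get $V(C)\lesssim R^{4/3}$. In addition, the identity $p\,\partial_jf=\partial_jQ-F_C\,\partial_jp/p$, which holds at $x$, gives
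$$|\partial_1f(x)|+|\partial_2f(x)|\lesssim R^{1/3}.$$

For fixed $\xi$ and $\beta_0$, the derivative $\partial_jf(x)$ equals $\beta_{j1}/p(x)$ plus a constant. So the probability that some two partial derivatives at $x$ are this small is $O(R^{2/3})$. Since $B_f$ is bounded,
$$\mathbb E\,B_f(x,r)\lesssim r^2+R^2+R^{4/3}R^{2/3}\lesssim r^2L^{12}.\qquad∎$$

### C.5 The Case $s\ge3$

The *type* of a box is $(h_1,\dots,h_d)$, where $h_j$ is the least power of two that is at least $\max(\ell_j,r)$. There are $(L+1)^d$ types. Fix one, and label the coordinates so that $h:=h_1\ge h_2\ge\cdots$.

**Lemma C.3.** *A box of this type with $G(C)<r^2$ has $V(C)\lesssim rh+(hh_2)^2$.*

*Proof.* Let $M_j(t)$ be the average of $F_C$ over the slice $y_j=t$ of $C$. The mixed second derivatives of $F_C$ are bounded, so $F_C$ is within $O(hh_2)$ of an additive function on $C$. Averaging this approximation over slices, and using $\langle F_C\rangle_C=0$, gives
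$$\Big|F_C(y)-\sum_jM_j(y_j)\Big|\lesssim hh_2.$$
Each $M_j$ has bounded derivative. Lemma C.1 with $\phi=M_j$ therefore gives $\langle M_j^2\rangle_C=\langle F_CM_j\rangle_C\lesssim rh$. ∎

The next lemma weighs the degrees of freedom of a box against the constraints it must satisfy.

**Lemma C.4.** *The probability that some box of this type contains $x$ and has $G(C)<r^2$ is $\lesssim\prod_j\nu_j$, where*
$$\nu_j=\max\Big(1,\frac{hh_j}r\Big)\max\Big(1,\frac{hh_j^2}r\Big)\prod_{k=1}^4\min\Big(1,\frac r{h_j^k}\Big).$$

*Proof.* **Constraints.** If $h_j>r$, then $\ell_j>h_j/2$. The $j$th side thus contains the segment from $x_j$ to $x_j+\epsilon_jh_j/4$ for some sign $\epsilon_j$. Fix these signs, at the cost of a factor $2^d$. Describe each box by its center $z$ and half-widths $w$. The admissible pairs $(z,w)$ are defined by linear inequalities, so they form a convex set $\mathcal D$.

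Choose $\phi_1,\dots,\phi_4\in C_c^\infty(0,1)$ with $\int t^l\phi_k(t)\,dt=1_{l=k}$ for $0\le l\le4$. For each $j$ with $h_j>r$, and any function $U$, define
$$\Lambda_{jk}[U]=\int_0^1\phi_k(t)\,\big\langle U(x_j+\epsilon_jh_jt/4,\cdot)\big\rangle_{C_{-j}}\,dt,\qquad S_{jk}(C)=\Lambda_{jk}[fp]-f_C\Lambda_{jk}[p].$$
Since $S_{jk}(C)=\Lambda_{jk}[F_C]$ and $\ell_j\le h_j$, Lemma C.1 shows that $G(C)<r^2$ implies $|S_{jk}(C)|\lesssim r$.

**Degrees of freedom.** Suppose a function $U$ has first and second derivatives bounded by $M$. Let $\bar U(z,w)$ be the average of $U\big((z_i+w_iv_i)_i\big)$ over independent $v_i$ uniform on $[-1,1]$. Then
$$|\partial_{z_i}\bar U|\le M,\qquad|\partial_{w_i}\bar U|\le Mw_i.\tag{8}$$
The second bound holds because $\partial_{w_i}\bar U$ is the average of $v_i\,\partial_iU$, and $v_i$ has mean zero.

Let $U$ be $fp$ or $p$. As $\int\phi_k=0$, we may subtract $U(x_j,\cdot)$ inside $\Lambda_{jk}[U]$. Since $U$ is bounded in $\mathcal H^3$, this difference is $O(h)$, and so are its first two derivatives in the other coordinates. By (8), $\Lambda_{jk}[U]$ and its $z_i$-derivative are $O(h)$, and its $w_i$-derivative is $O(hh_i)$.

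Also by (8), $f_C=\langle fp\rangle_C/\langle p\rangle_C$ has $z_i$-derivative $O(1)$ and $w_i$-derivative $O(h_i)$. Hence
$$|\partial_{z_i}S_{jk}|\lesssim h,\qquad|\partial_{w_i}S_{jk}|\lesssim hh_i.$$

Divide $\mathcal D$ by a grid with spacing $r/h$ in $z_i$ and $r/(hh_i)$ in $w_i$. Choose one deterministic representative from each nonempty part. Both $z_i$ and $w_i$ range over intervals of length at most $h_i$, so the number of representatives is
$$\lesssim\prod_i\max(1,hh_i/r)\max(1,hh_i^2/r).$$
If some admissible box has $G(C)<r^2$, then by convexity its representative has all $|S_{jk}|\lesssim r$.

**One representative.** Fix a representative $C$ and write $c=f_C$. Since $fp=f_0p+g_\theta$, the choice of $\phi_k$ gives
$$S_{jk}(C)=\Lambda_{jk}[f_0p]+(\epsilon_jh_j/4)^k\beta_{jk}-c\,\Lambda_{jk}[p].$$
The mean $c$ is affine in $\beta$, with $\partial c/\partial\beta_0=1/\langle p\rangle_C$. Changing variables from $\beta_0$ to $c$ shows that $(c,(\beta_{jk}))$ has bounded density and bounded support.

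For fixed $c$, each constraint confines its own $\beta_{jk}$ to an interval of length $O(r/h_j^k)$. All the constraints therefore hold with probability $\lesssim\prod_{j,k}\min(1,r/h_j^k)$. The factors with $h_j=r$ equal one, so no constraints are needed for those coordinates. A union bound over the representatives completes the proof. ∎

*Proof of (7) for $s\ge3$.* Pair the two maxima in $\nu_j$ with the factors $k=1$ and $k=2$. Since $r\le h_j\le h\le1$, this gives
$$\nu_j\le\max(r/h_j,h)\cdot\min\big(1,\max(r/h_j^2,h)\big)\cdot\min(1,r/h_j^3)\le1.\tag{9}$$
For $j=1$, the maxima cancel exactly against the factors $k=2$ and $k=3$, so
$$\nu_1=(r/h)\min(1,r/h^4).$$

We claim that $\big(rh+(hh_2)^2\big)\nu_1\nu_2\le2r^2$. The first term contributes at most $rh\nu_1\le r^2$. So does the second if $hh_2\le r$.

If $hh_2>r$, then (9) and the bound $h_2^2\min(1,r/h_2^3)\le r^{2/3}$ give $h_2^2\nu_2\le\max(rh,h^2r^{2/3})$. Using $h^3\min(1,r/h^4)\le r^{3/4}$, we obtain
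$$(hh_2)^2\nu_1\nu_2\le\max\big(r^2,\ r^{5/3}r^{3/4}\big)=r^2.$$

This proves the claim. By Lemmas C.3 and C.4, each type contributes $O(r^2)$ to $\mathbb E\,B_f(x,r)$. Summing over types gives $O(r^2L^d)$. ∎

### C.6 Proofs of Theorems 1 and 2

By (7) and Tonelli's theorem,
$$\mathbb E\sum_{L\ge1}\frac{4^L}{L^{d+14}}\int B_f(x,2^{-L})\,dx<\infty.$$
The summands are therefore almost surely bounded. Since $B_f(x,r)$ is nondecreasing in $r$, the function $f_0+g$ is almost surely visible. The probe does not depend on $f_0$, so the functions that are not visible form a shy set. Together with Proposition 1, this proves Theorem 1.

For $s=3$, the probe is $g_\theta/p$. Thus $f_0+g_\theta/p$ is visible for almost every $\theta\in[-1,1]^{4d+1}$. Applying this to $f_0+g_{\theta'}/p$ for every integer vector $\theta'$ proves Theorem 2. ∎

## D Proof of Proposition 4

**Part 1.** We use the following form of Fano's inequality (Tsybakov, 2009, Theorem 2.5). Suppose $J+1\ge3$ regression functions are pairwise at distance at least $2\varepsilon$, and the Kullback–Leibler divergences between their sample laws are at most $(\log J)/10$. Then every estimator has risk at least an absolute constant times $\varepsilon^2$ at one of them.

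Clip the estimators to $[0,1]$. This cannot increase their risk, and it makes the risk at each $n$ continuous in $f$. For an integer $M\ge3$, let $E_M$ be the closed set of $f$ with $1/M\le f\le1-1/M$ and with risk at most $Mn^{-\gamma}$ for all $n$. It suffices to show that each $E_M$ is shy.

With $a_m$ and $\psi$ as in Appendix C.2, and with independent uniform signs, use the compactly supported probe
$$g(x)=\sum_{m\ge1}a_m\sum_{i\in\{0,\dots,2^m-1\}^d}\xi_{mi}\prod_j\psi(2^mx_j-i_j).$$
Suppose $\Pr(f_0+g\in E_M)=\delta>0$. Fix a large $m$, and let $N=2^{md}$. For some setting of the signs at the other levels, at least a fraction $\delta$ of the $2^N$ sign vectors at level $m$ give functions in $E_M$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. We can therefore select at least $\delta e^{N/8}$ functions in $E_M$ whose sign vectors pairwise differ in at least $N/4$ places. Their squared distances are $\gtrsim a_m^2$, and the divergences between their sample laws are $O(na_m^2)$, with a constant depending on $M$.

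Take $n=\lfloor c_1N/a_m^2\rfloor$ for a small constant $c_1$. Fano's inequality gives
$$m^{-4}2^{-2ms}=a_m^2\lesssim n^{-\gamma}\lesssim2^{-m(2s+d)\gamma}.$$
This is false for large $m$, so $E_M$ is shy.

**Part 2.** The functions with $\partial_jf(\frac12,\dots,\frac12)=0$ form a shy set, as a random multiple of $x_j$ is a probe. So almost every $f$ is visible and has all partial derivatives bounded away from zero on some cube $W$.

Let $D\subseteq W$ be a box with longest side $h$ and volume $|D|$. The Lebesgue marginal of $f$ along that side has slope bounded away from zero. Hence
$$\min_c\int_D(f-c)^2\,d\mu\gtrsim|D|h^2\ge|D|^{1+2/d}.$$
Sum this over the intersections of $W$ with the leaves of $\hat T$. Jensen's inequality gives $\|\hat f-f\|^2\gtrsim|\hat T|^{-2/d}$.

By (6), with probability at least $1-n^{-2}$,
$$|\hat T|\lesssim\alpha^{-d/(d+2)}(\log n)^{d+14}.$$
Since $2(d+14)/d\le16$, the risk is $\gtrsim n^{-2/(d+2)}(\log n)^{-16}$. ∎
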